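# When to Transmit to Gossiping Receivers: An Index Rule for Two Symmetric Receivers and Activation in General Networks at High Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a transmitter that either pays a cost $C$ to update one receiver or idles so that the receivers can gossip. The objective is the long-term average of the sum age of information (AoI) and the transmission cost. For two symmetric receivers whose gossip success probability $q$ exceeds the direct one $p$, Hasan and Arafa proved that an implicit threshold in the age difference $d$ exists at each minimum age $m$. We determine the whole switching boundary. For two symmetric receivers with unbounded ages and *all* $p,q\in(0,1]$, it is optimal to transmit exactly when $(q-p)d<I(m)$, for a strictly increasing index $I$. For $q>p$, the boundary is an explicit straight line, up to an error exponentially small in $\sqrt C$. For $q<p$, it is a parabola to leading order. The monotone structure also holds with capped ages when $q\ge p$. Finally, we take any strongly connected gossip network with arbitrary link probabilities, unbounded ages and sufficiently large $C$. We prove that there is a single activation age along the equal-age states, locate it within one slot, and obtain the optimal cost up to an exponentially small error.

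## I. Introduction

A status update loses value as it gets older, and the age of information (AoI) measures this loss [2]. When receivers can forward updates to each other, the transmitter can save energy by staying silent while they do so. Forwarding never lowers the smallest age in the network, however, so the transmitter must eventually speak. This paper determines when it should.

Freshness under fixed gossip protocols is studied in [3], [4], and is linked to first-passage times in [5]. Threshold policies are known for an energy-harvesting gossip system [6], for two-hop relaying [7], and in closed form for a single erasure link [8].

The closest work is that of Hasan and Arafa [1], who introduced the model used here. Their main theorem concerns two symmetric receivers with $q>p$. It gives a test for transmitting when both ages equal $m$, and shows that for fixed $m$ the decision switches at most once as the age difference grows. The test and the threshold are written in terms of the unknown relative value function. The theorem does not compare different values of $m$: a single activation age is observed numerically, and is bounded by $\lceil C/p\rceil$.

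The same authors later studied version age with a costly sampling action. In [9], the direction of the difference threshold is shown to follow the sign of $q-p$. In [10], threshold results are given for fully connected networks with symmetric links. Those papers use a different metric. To our knowledge, neither gives explicit thresholds.

We strengthen the theorem of [1] in three ways.

1. **Structure (Theorem 1).** For two symmetric receivers with unbounded ages, one increasing index determines the decision in every state, without the assumption $q>p$. For $q\ge p$, a corresponding rule holds with capped ages, which covers the exact setting of [1].
2. **Explicit thresholds (Theorem 2, Corollaries 1 and 2).** For that pair with unbounded ages, the boundary is an explicit line up to an exponentially small error if $q>p$, and a parabola to leading order if $q<p$. The activation age grows as $\sqrt{C/p}$.
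3. **General networks (Theorem 3).** For unbounded ages and large $C$, activation along the equal-age states extends to any number of receivers, any strongly connected topology and asymmetric channels.

## II. System Model and MDP Formulation

There are $N\ge2$ receivers. The state $s=(a_1,\dots,a_N)$ lists their ages and is known to the transmitter through acknowledgments. Ages are at least $1$ and saturate at $A_{\max}$, where $2\le A_{\max}\le\infty$. We write $|s|=\sum_i a_i$, $a\wedge b=\min(a,b)$ and $x^\pm=\max(\pm x,0)$. States with equal ages form the *diagonal*.

In each slot the transmitter chooses $u\in\{0,\dots,N\}$.

- Action $u=i\ge1$ costs $C\ge0$. With probability $p_i>0$, it makes the next age of RX$_i$ equal to $1$.
- Action $u=0$ (idling) is free. Each directed gossip link succeeds independently with its own probability, and each receiver keeps the freshest packet among its own and those it hears.

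Stored packets age by one per slot, and outcomes are independent across slots. The gossip links with positive probability form a strongly connected graph. We put $p=\max_i p_i$.

The *symmetric pair* is the case $N=2$, $p_1=p_2=p$, with both gossip probabilities equal to $q>0$. In [1], $q$ and $C$ are denoted by $p_v$ and $C_{\rm tx}$.

The goal is to minimize the upper limit of the expected time average of $|s|+C\mathbf 1\{u\ne0\}$ over all causal policies. The minimum is $\rho^*$. The Bellman equation of this Markov decision process (MDP) is
$$
\rho+V(s)=|s|+\min_u Q(s,u),\qquad Q(s,u)=C\mathbf 1\{u\neq0\}+\mathbb E[V(s')\mid s,u]. \tag{1}
$$
The relative value function of [1] is $U(s)=V(s)-|s|$, and it has the same $Q$-values.

A solution of (1) is *regular* if $V$ is bounded below, grows at most linearly in $|s|$, and, for the symmetric pair, is symmetric. An action is *optimal* if it minimizes $Q$.

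## III. Optimal Policy Visualization and Performance

Our formulas use a single erasure link whose age has weight $N$, a problem solved in [8]. Define
$$
L_n=n-1+\frac1p,\qquad w(n)=\frac N2\big(pn(n-1)+2n\big),
$$
$$
J(n)=\frac N2\Big(L_n+1+\frac{1-p}{p^2L_n}\Big)+\frac{C}{pL_n}.
$$
Here $J(n)$ is the cost of transmitting on that link whenever the age is at least $n$. Since $J(n+1)-J(n)=(w(n)-C)/(pL_nL_{n+1})$, the best threshold and its cost are
$$
n^*=\min\{n\ge1:w(n)>C\},\qquad \lambda=J(n^*). \tag{2}
$$

As an example, take the symmetric pair with $p=0.2$, $q=0.8$, $C=10$ and $A_{\max}=\infty$. Then $n^*=4$ and $\lambda=17.75$. Theorem 2 below places the boundary within $0.01$ of the line $d=(8m-31)/12$. At integer $m$, this value is at least $1/12$ away from every integer. The optimal policy is therefore determined in all states:
$$
\text{transmit to the older receiver if and only if } 3d\le 2m-8 .
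$$

| Minimum age $m$ | 1–3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|
| Largest $d$ with a transmission | none | 0 | 0 | 1 | 2 | 2 | 3 | 4 |

The same theorem gives $19\le\rho^*\le19.03$, while always serving the older receiver costs $3/p+C=25$. The activation age is $4$, whereas the bound of [1] is $50$.

For these channels, [1] reports activation at $(4,4)$ and a switch between $(7,9)$ and $(7,10)$, both as in the table. It lists $C=1$ for that example. With $C=1$ and unbounded ages, Theorem 2 gives activation at age $1$, so the listed cost may be a misprint.

## IV. Structural Analysis of the Optimal Policy

### A. Properties of the Relative Value Function

The first two lemmas hold for every network. They use the standard vanishing-discount [11] and coupling methods.

Let $T$ be the first time at which no receiver holds a packet from the initial state, or $A_{\max}$ if that is smaller. Then $|s(t)|>t$ for $t<T$. For given actions and channel outcomes, neither $T$ nor the states from time $T$ onward depend on the initial state.

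**Lemma 1 (Existence).** *A regular solution exists. For every regular solution, $\rho=\rho^*$, and every stationary policy that uses optimal actions attains $\rho^*$.*

*Proof.* Let $z$ have all ages equal to $N\wedge A_{\max}$. From any state, one transmission to RX$_1$ followed by $N-1$ idle slots ends in $z$ with probability bounded away from zero. Repeating this block shows that the optimal $\beta$-discounted cost satisfies
$$
V_\beta(s)\le V_\beta(z)+K_1|s|,\qquad (1-\beta)V_\beta(z)\le K_2,
$$
with constants independent of $\beta$.

Let $\mathcal R$ be the set of states reachable from $z$, and let $\mu_\beta=\min_{\mathcal R}V_\beta$. On $\mathcal R$ we have $V_\beta(s)\ge|s|+\beta\mu_\beta$, so a minimizer has $|s|\le K_2$. There are finitely many such states. Each can be reached from $z$ at finite expected cost, by trying a fixed path and returning to $z$ after a failure. Hence $\mu_\beta\ge V_\beta(z)-K_3$.

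From any initial state, $s(T)\in\mathcal R$ if $T<\infty$. Under a discount-optimal policy, therefore,
$$
V_\beta(s)\ge\mu_\beta+\mathbb E\sum_{t<T}\beta^t\big(|s(t)|-(1-\beta)\mu_\beta\big)\ge\mu_\beta-K_2^2 .
$$
So $V_\beta-V_\beta(z)$ and $(1-\beta)V_\beta(z)$ converge along a sequence $\beta\uparrow1$. Each state has finitely many successors, so the limit is a regular solution of (1).

By (1), the expected cost of $n$ slots under any policy is at least $n\rho+V(s(0))-\mathbb EV(s(n))$, with equality for optimal actions. Since $V$ is bounded below, optimal actions achieve at most $\rho$. Any policy with finite average cost has $\liminf_n\mathbb E|s(n)|<\infty$, and so achieves at least $\rho$. ∎

**Lemma 2 (Monotonicity and concavity).** *Every regular $V$ is nondecreasing in each age. If $A_{\max}=\infty$, then $m\mapsto V(m,\dots,m)$ is concave.*

*Proof.* Use optimal actions from $s$, and apply the same actions and outcomes from another state $\tilde s$. By (1),
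$$
\mathbb E\sum_{t<T\wedge n}(|s(t)|-\rho)\le V(s)-\inf V .
$$
Since $|s(t)|>t$ before $T$, it follows that $\mathbb E\sum_{t<T}|s(t)|<\infty$. In particular, $\mathbb E[|s(n)|;T>n]\to0$.

The two trajectories stay a bounded distance apart and agree from $T$ onward. Iterating (1) along both thus gives
$$
V(\tilde s)-V(s)\le\mathbb E\sum_{t<T}\big(|\tilde s(t)|-|s(t)|\big).
$$
If $\tilde s\le s$, every term is nonpositive, which proves monotonicity. For concavity, take $s=(m,\dots,m)$ and add the inequalities for $\tilde s=(m\pm1,\dots,m\pm1)$. Their right sides cancel. ∎

### B. Index Structure for the Symmetric Pair

Let $f(a)=a\wedge A_{\max}$, and extend $V$ to all positive integers by $V(a,b)=V(f(a),f(b))$. In state $(m,m+d)$, a successful transmission leads, up to order, to $(1,m+1)$ if it serves the older receiver and to $(1,m+d+1)$ otherwise. As noted in [1], it therefore suffices to serve the older one. Define
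$$
F(m)=V(m,m),\qquad G(m)=V(1,m+1),\qquad g(m)=G(m+1)-G(m),
$$
$$
D(m,d)=V(m,m+d)-F(m),\qquad \Lambda(m)=p[F(m+1)-G(m)]-C .
$$
Note that $\Lambda(0)=-C$ and $g(m)=D(1,m+1)-D(1,m)$.

Let $X(m,d)$ be the $Q$-value of idling minus that of serving the older receiver, and let $e(m,d)=f(m+d)-f(m)$. The two $Q$-values are $F(m+1)+(1-q)D(m+1,d)$ and $F(m+1)-\Lambda(m)+(1-p)D(m+1,d)$. Hence
$$
X(m,d)=\Lambda(m)-(q-p)D(m+1,d), \tag{3}
$$
and the Bellman equation for these two actions is equivalent to
$$
F(m+1)-F(m)=\rho-2f(m)+\Lambda^+(m), \tag{4}
$$
$$
D(m,d)=e(m,d)+\min\big\{\Lambda^+(m)+(1-q)D(m+1,d),\ \Lambda^-(m)+(1-p)D(m+1,d)\big\}. \tag{5}
$$
The first branch of (5) corresponds to idling. When $A_{\max}=\infty$, (4) gives the case $N=2$ of the recursion
$$
\Lambda(m)=p[N(m+1)+g(m)-\rho]+\min\{\Lambda(m+1),(1-p)\Lambda(m+1)\},\qquad \Lambda(0)=-C. \tag{6}
$$

Define the *activation age* $m^*=\inf\{m\ge1:\Lambda(m)>0\}$ and the *index*
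$$
I(m)=p\Lambda(m)+p(p-q)^+\sum_{k\ge0}(1-p)^k\Lambda^-(m+k+1). \tag{7}
$$
Also put
$$
R(m,d)=\sum_{k\ge0}(1-p)^ke(m+k,d),\qquad Y(m,d)=\frac{I(m)}p-(q-p)R(m+1,d).
$$
Both $e$ and $R$ are nonincreasing in $m$ and nondecreasing in $d$. If $A_{\max}=\infty$, then $R=d/p$.

We will show that $X$ and $Y$ have the same sign, counting zero as a sign. This is in the spirit of the monotone case of optimal stopping [12]. The main task is to establish the monotonicity that such an argument needs.

**Proposition 1.** *Let $q\ge p$ and $A_{\max}\le\infty$. For every regular solution, $\Lambda$ is nondecreasing, with increments at least $1$ if $A_{\max}=\infty$. Moreover, $X$ and $Y$ have the same sign.*

*Proof.* Write $f'(a)=f(a+1)-f(a)$ and $r(a)=\sum_{k\ge0}(1-p)^kf'(a+k)$. The increments of $D$ in $d$ are nonnegative, and $1-q\le1-p$. So (5) gives
$$
D(m,d+1)-D(m,d)\le f'(m+d)+(1-p)[D(m+1,d+1)-D(m+1,d)].
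$$
Iterating, and using linear growth, yields $g(m)\le r(m+1)$.

On the diagonal, $F(m)=2f(m)-\rho+\min\{F(m+1),\,C+pG(m)+(1-p)F(m+1)\}$. Since $F$ and $G$ are nondecreasing,
$$
F(m+1)-F(m)\ge2f'(m)+(1-p)[F(m+2)-F(m+1)].
$$
Hence $F(m+1)-F(m)\ge2r(m)$, and
$$
\Lambda(m+1)-\Lambda(m)=p[F(m+2)-F(m+1)-g(m)]\ge p\,r(m+1)\ge0 .
$$
If $A_{\max}=\infty$, then $r=1/p$. This proves the first claim.

Now fix $d$ and drop it from the notation. The sequence $Y(m)=\Lambda(m)-(q-p)R(m+1)$ is nondecreasing.

Suppose $Y(m)\ge0$. Then $R$ solves (5) at every $k\ge m$, with the second branch minimal. The right side of (5) is $(1-p)$-Lipschitz in $D(m+1)$, so there is only one solution of at most linear growth. Thus $D(k)=R(k)$ for $k\ge m$, and $X(m)=Y(m)$.

Suppose $Y(m)<0$. If $\Lambda(m)<0$, then $X(m)<0$ by (3). Otherwise $q>p$, and we set $\theta_k=\Lambda(k)/(q-p)\ge0$ for $k\ge m$. Let $n>m$ be the first index with $Y(n)\ge0$. It exists because $\Lambda\to\infty$ if $A_{\max}=\infty$, and $R$ eventually vanishes otherwise. Since $D(n)=R(n)$, we have $X(n-1)=Y(n-1)<0$.

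Assume $X(k)<0$ for some $m<k<n$, so that $D(k+1)>\theta_k$. Because $Y(k)<0$, we also have $e(k)\ge pR(k+1)>p\theta_k$. Therefore
$$
D(k)=e(k)+\Lambda(k)+(1-q)D(k+1)>p\theta_k+(q-p)\theta_k+(1-q)\theta_k=\theta_k\ge\theta_{k-1}.
$$
So $X(k-1)<0$, and backward induction gives $X(m)<0$. ∎

When $q<p$, the bound on $g$ used above fails. We instead construct the solution as a fixed point.

**Proposition 2.** *Let $q<p$ and $A_{\max}=\infty$. There is a regular solution for which $\Lambda$ is increasing, $1/p\le g\le1/q$, $I(m+1)\ge I(m)+p$, and $X$ and $Y$ have the same sign. If $p<1$, it is the only regular solution up to an additive constant.*

*Proof.* Let $\mathcal G$ be the set of sequences $g:\{0,1,\dots\}\to[1/p,1/q]$ with $0\le g(m)-g(m+1)\le1$. It is convex, and compact in the product topology. We define a continuous map of $\mathcal G$ into itself.

*Step 1: from $g$ to $\Lambda$.* For $g\in\mathcal G$ and real $\rho$, the sequence $h(m)=2(m+1)+g(m)-\rho$ has increments at least $1$. Where $h(m)\ge0$, set $\Lambda(m)=\sum_{k\ge0}p(1-p)^kh(m+k)$. This satisfies the recursion in (6), which we use to define the earlier terms.

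Backward induction shows that $\Lambda$ is increasing. Also, $\Lambda(0)$ is continuous in $(g,\rho)$ and decreases in $\rho$ at rate at least $p$. So a unique $\rho$ gives $\Lambda(0)=-C$, and it depends continuously on $g$. Fix this $\rho$.

*Step 2: the sign of $X$.* For real $d\ge0$, set $D(m,d)=d/p$ for $m\ge m^*$. This satisfies (5) with $e=d$, which we use to define the earlier terms. Then $D(m,\cdot)$ is continuous and piecewise linear, with $D(m,0)=0$. Define $X$ by (3), and let
$$
\psi(x)=\min\{(1-q)x,(1-p)x\}=(1-p)x-(p-q)x^- .
$$
Equation (5) reads $D(m,d)=d+\Lambda^+(m)+(1-q)D(m+1,d)-X^+(m,d)$. Substituting it into (3) gives
$$
X(m,d)=B(m)+(p-q)d+\psi(X(m+1,d)), \tag{8}
$$
where, by (6),
$$
B(m)=\Lambda(m)-\psi(\Lambda(m+1))=ph(m)-q\Lambda^-(m+1).
$$
The second expression shows that $B$ has increments at least $p$. The first shows, by telescoping, that $I(m)=\sum_{k\ge0}p(1-p)^kB(m+k)$. Hence $I(m+1)\ge I(m)+p$, the sequence $Y(\cdot,d)$ is increasing, and
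$$
Y(m,d)=B(m)+(p-q)d+(1-p)Y(m+1,d). \tag{9}
$$

For $m\ge m^*$ we have $X=Y$. The function $\psi$ is nondecreasing, and $\psi(x)\le(1-p)x$ with equality for $x\ge0$. Backward induction in (8) and (9) gives $X\le Y$, with equality wherever $Y\ge0$. Thus $X$ and $Y$ have the same sign.

*Step 3: back to $g$.* Let $\tau(d)=\min\{m\ge1:I(m)+(p-q)d>0\}$. Since the increments of $I$ exceed $p-q$,
$$
0\le\tau(d)-\tau(d+1)\le1 .
$$
Except at finitely many $d$, the first branch of (5) is strictly minimal for $m<\tau(d)$ and the second for $m\ge\tau(d)$. The slope of $D(1,\cdot)$ at $d$ is then $\gamma(\tau(d))$, where
$$
\gamma(n)=\frac1q-\Big(\frac1q-\frac1p\Big)(1-q)^{n-1}\in\Big[\frac1p,\frac1q\Big].
$$
Moreover, $\gamma(n+1)-\gamma(n)=(1-q/p)(1-q)^{n-1}\in[0,1]$. Consequently
$$
\hat g(m)=D(1,m+1)-D(1,m)=\int_m^{m+1}\gamma(\tau(x))\,dx
$$
defines an element of $\mathcal G$.

The map $g\mapsto\hat g$ is continuous, because $\rho$ is bounded on $\mathcal G$ and all the backward recursions can start from one common index. By the Schauder–Tychonoff theorem, a continuous self-map of a nonempty compact convex subset of a locally convex space has a fixed point. Take $g=\hat g$.

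*Step 4: verification.* Define $F$ by $F(1)=0$ and (4), and set $V(m,m+d)=V(m+d,m)=F(m)+D(m,d)$. Then $G(m)=D(1,m)$ has increments $g$. By (4) and (6), the sequence $p[F(m+1)-G(m)]-C$ has the same initial value and increments as $\Lambda$, so it equals $\Lambda$.

Since $G$ is increasing, serving the fresher receiver is no better than serving the older one. So (4) and (5) give (1). Finally, $F(m+1)=G(m)+(\Lambda(m)+C)/p\ge0$ and $0\le D\le d/q$, so $V$ is regular.

*Step 5: uniqueness.* Let $p<1$, let $V_1,V_2$ be regular solutions, and fix an integer $n>\rho^*/2$. By (4) and Lemma 2, both have $\Lambda(m)>0$ for $m\ge n$. By (3), their optimal policies transmit whenever the minimum age is at least $n$. Choose these policies to serve the older receiver.

From any state, either policy has a direct success within $n$ slots with probability at least $p$. With probability at least $p(1-p)^{n-1}$, the next direct success then produces the unordered state $z=(1,n+1)$. So the hitting time of $z$ has an exponential tail.

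Iterate (1) up to that time under the policy of $V_1$. This gives an equality for $V_1$ and an inequality for $V_2$, so $V_2(s)-V_2(z)\le V_1(s)-V_1(z)$. Exchanging the roles gives equality. ∎

The two propositions prove our main structural result. In the single case $q<p=1$, its statements refer to the solution constructed in Proposition 2. Otherwise they hold for every regular solution.

**Theorem 1.** *Consider the symmetric pair with any $C\ge0$.*

*(a) Let $A_{\max}=\infty$ and $p,q\in(0,1]$. Then $I(m+1)\ge I(m)+p$. In state $(m,m+d)$, serving the older receiver is strictly better than idling if and only if*
$$
(q-p)\,d<I(m). \tag{10}
$$
*The two actions tie exactly at equality, and the policy (10) is optimal among all causal policies.*

*(b) Let $A_{\max}<\infty$ and $q\ge p$. Then $I$ is nondecreasing, and the same rule holds with $d$ replaced by $pR(m+1,d)$. In particular, if transmitting is optimal at $(m,m+d)$, it is optimal at $(m',m'+d')$ for all $m'\ge m$ and $d'\le d$.*

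In both cases, the policy transmits on the diagonal exactly when $m\ge m^*$. For unbounded ages and $q>p$, the lateral threshold of [1] is
$$
d_l(m)=\lfloor I(m)/(q-p)\rfloor+1,\qquad m\ge m^*,
$$
which is nondecreasing in $m$. For $q<p$, the policy transmits in all states with $m\ge m^*$. Below $m^*$, it transmits once $d$ exceeds $-I(m)/(p-q)$, which decreases in $m$.

### C. Explicit Thresholds

From now on, $A_{\max}=\infty$. The next lemma holds for any $N$. It uses the averages
$$
\bar g(m)=\sum_{k\ge0}p(1-p)^kg(m+k),\qquad \langle g\rangle_n=\frac1{L_n}\sum_{m\ge0}(1-p)^{(m-n+1)^+}g(m),
$$
and the sums $S(n)=p\sum_{m=0}^{n-1}(g(m)-\bar g(n))$.

**Lemma 3.** *Let $\Lambda$ and $g$ grow at most linearly and satisfy (6). Suppose $\Lambda(m)>0$ exactly when $m\ge m^*$, where $m^*<\infty$. Then:*

*(a) $\Lambda(m)=N(m+1/p)-\rho+\bar g(m)$ for $m\ge m^*-1$;*

*(b) $\rho\le J(n)+\langle g\rangle_n$ for all $n\ge1$, with equality at $n=m^*$;*

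*(c) $w(m^*-1)-S(m^*-1)\le C<w(m^*)-S(m^*)$.*

*Proof.* Part (a) follows by iterating (6) over the indices where $\Lambda$ is positive.

For (b), bound the minimum in (6) by its first entry when $m+1<n$, and by its second entry otherwise. This gives
$$
-C\le p\sum_{m\ge0}(1-p)^{(m-n+1)^+}[N(m+1)+g(m)-\rho],
$$
with equality for $n=m^*$. The weights sum to $L_n$, and the weighted sum of $m+1$ is $\frac12(L_n^2+L_n+(1-p)/p^2)$. Rearranging proves (b).

For (c), take $n\in\{m^*-1,m^*\}$. Sum (6) over $m<n$, and eliminate $\rho$ using (a) at $n$. The result is
$$
(1+pn)\Lambda(n)-p\Lambda^+(n)=w(n)-C-S(n).
$$
The left side has the sign of $\Lambda(n)$. ∎

**Theorem 2.** *Consider the symmetric pair with $A_{\max}=\infty$, $q\ge p$ and any $C\ge0$. Take $n^*$ and $\lambda$ from (2), and let $\varepsilon=(1-q)^{n^*-1}/q$, with $0^0=1$.*

*(a) The optimal cost satisfies $0\le\rho^*-\lambda-1/q\le(q-p)\varepsilon/p$.*

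*(b) The activation age satisfies $m^*\ge n^*$ and*
$$
w(m^*-1)\le C+(1-p/q)(m^*-1)(1-q)^{m^*-1}.
$$

*(c) If $q>p$, put*
$$
\ell(m)=\frac{2pm+2-p\lambda}{q-p}.
$$
*Transmitting is strictly better than idling when $d<\ell(m)-\varepsilon$, and strictly worse when $d>\ell(m)+\varepsilon$.*

*Proof.* The proof of Proposition 1 shows that, for each $d$, $D(m,d)=d/p$ for all large $m$. Backward induction in (5) then shows that $D(m,\cdot)$ is concave, with increments in $[1/q,1/p]$. For $m<m^*$, (5) reduces to $D(m,d)=d+(1-q)D(m+1,d)$. Hence $g$ is nonincreasing and
$$
0\le g(m)-\frac1q\le\eta,\qquad \eta=\Big(\frac1p-\frac1q\Big)(1-q)^{m^*-1}.
$$
So $0\le S(n)\le pn\eta$, and Lemma 3(c) proves (b). Since $m^*\ge n^*$, we have $\eta\le(q-p)\varepsilon/p$. Lemma 3(b), used at $n^*$ and at $m^*$, now proves (a).

For $m\ge m^*-1$, Lemma 3(a) gives
$$
|I(m)-(q-p)\ell(m)|=p\,|\bar g(m)-(\rho^*-\lambda)|\le(q-p)\varepsilon ,
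$$
so (c) follows from Theorem 1. For $m<m^*-1$, we have $I(m)<0$, and idling is strictly better for every $d$. This agrees with (c), because $\ell(m)-\varepsilon<\ell(m^*-1)-\varepsilon\le0$. ∎

The formulas are exact when $q=p$, and when $q=1$ and $C\ge2$. The next corollary sharpens the activation bound of [1].

**Corollary 1.** *Under the assumptions of Theorem 2,*
$$
\sqrt{C/p}-1/p<n^*\le m^*\le1+\min\{C,\sqrt{C/p}\}.
$$
*If $q\ge1/5$, then $m^*\in\{n^*,n^*+1\}$. For every $q\ge p$, we have $m^*=n^*$ outside a set of costs $C$ of total length at most $(1-p/q)(1-q)/q^2$.*

*Proof.* The first inequality follows from $C<w(n^*)\le p(n^*+1/p)^2$. Put $n=m^*-1$. Theorem 2(b) gives $pn^2+(1-p)n\le C$, which proves the upper bound.

If $m^*>n^*$, then $0<w(n)-C\le(1-p/q)n(1-q)^n$. Summing these lengths over $n$ proves the last claim. If $m^*\ge n^*+2$, then $w(n)-C>w(n)-w(n-1)\ge2$. For $q\ge1/5$, this contradicts $n(1-q)^n\le1/(eq)<2$. ∎

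The boundary has a different shape when gossip is the weaker link.

**Corollary 2.** *Consider the symmetric pair with $A_{\max}=\infty$ and $q<p$. Then $m^*=\sqrt{C/p}+O(1)$. For $m<m^*$, the policy (10) transmits exactly when $d$ exceeds a threshold equal to*
$$
\frac{pq}{p-q}(m^*-m)^2+O(m^*-m).
$$
*The implied constants depend only on $p$ and $q$.*

*Proof.* By Proposition 2, $g$ is bounded and Lemma 3 applies. Part (a) of that lemma, at $m^*-1$ and $m^*$, gives $\Lambda(m^*-1)=O(1)$ and $\rho^*=2m^*+O(1)$. Part (b) gives $\rho^*=\lambda+O(1)=2\sqrt{C/p}+O(1)$. This proves the first claim.

Write $j=m^*-m$. For $j\ge2$, (6) gives $\Lambda(m+1)-\Lambda(m)=2pj+O(1)$. Hence $\Lambda(m)=-pj^2+O(j)$ for $j\ge1$. Substituting into (7),
$$
I(m)=-p^2j^2+p(p-q)j^2+O(j)=-pqj^2+O(j).
$$
The threshold is $-I(m)/(p-q)$. ∎

### D. Minimum Age Activation in General Networks

We return to an arbitrary network. Let $T_{ij}$ be the number of idle slots needed for the freshest packet to travel from RX$_i$ to RX$_j$, with $T_{ii}=0$. These are first-passage times, as in [5], and they have exponential tails. Put
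$$
H_i=\sum_j\mathbb ET_{ij},\qquad H=\min\{H_i:p_i=p\}.
$$
For the symmetric pair, $H=1/q$.

**Theorem 3.** *Fix any network of Section II, with $A_{\max}=\infty$. There are $c,C_0>0$, depending only on the network, such that the following hold for every $C\ge C_0$ and every regular solution, with $\delta=e^{-c\sqrt C}$.*

*(a) There is an age $m^*$ such that transmitting is strictly better than idling at $(m,\dots,m)$ if and only if $m\ge m^*$. It satisfies $|m^*-n^*|\le1$, and $m^*=n^*$ unless $C$ lies within $\delta$ of some $w(n)$.*

*(b) At $(m,\dots,m)$ with $m^*\le m\le cC$, every optimal action serves a receiver with $p_i=p$ and $H_i=H$.*

*(c) The optimal cost satisfies $|\rho^*-\lambda-H|\le\delta$.*

*Proof.* Throughout, $C$ is large and all constants depend only on the network. The constant $K$ may change between lines. Polynomial factors in $C$ are absorbed into $\delta$ by reducing $c$.

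Let $F(m)=V(m,\dots,m)$ and $\Phi(m)=F(m+1)-F(1)$. Let $s^i_m$ have age $1$ at RX$_i$ and age $m+1$ elsewhere, and put $\Gamma_i(m)=V(s_m^i)-F(1)$. The advantage of transmitting on the diagonal is
$$
\Lambda(m)=\max_i p_i[\Phi(m)-\Gamma_i(m)]-C, \tag{11}
$$
and (1) gives
$$
F(m+1)-F(m)=\rho-Nm+\Lambda^+(m). \tag{12}
$$

*Step 1: rough bounds.* Transmitting to RX$_1$ once every $\lceil\sqrt C\rceil$ slots shows that $\rho\le K\sqrt C$. If $\Lambda(1)>0$, then (11) and (12) would give $\Lambda(1)\le\Phi(1)-C=\rho-N+\Lambda(1)-C$, which is false for large $C$. So $\Phi(1)\le\rho$, and Lemma 2 yields
$$
0\le F(m+1)-F(m)\le\rho\quad\text{for all }m .
$$
In particular, (12) shows that $\Lambda(m)>0$ for $m>\rho/N$.

From a state $s$ with minimum age $m$, idle until the first time $\sigma$ at which all ages agree. This time has an exponential tail, uniformly in $s$. By (1) and the bound $F(m+\sigma)\le F(m)+\rho\sigma$,
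$$
0\le V(s)-F(m)\le\mathbb E\sum_{t<\sigma}|s(t)|\le K|s|. \tag{13}
$$
Since $\Gamma_i(0)=0$, this gives $0\le\Gamma_i(m)\le Km$.

*Step 2: a new packet spreads by gossip alone.* Let $s^+$ be $s$ with all ages increased by one. By monotonicity, $Q(s,0)\le V(s^+)$ and $Q(s,i)\ge C+p_iF(1)+(1-p_i)V(s^+)$. Using (13),
$$
Q(s,0)-Q(s,i)\le V(s^+)-F(1)-C\le K|s|+\rho m-C .
$$
So, for a small constant $c_1$, idling is optimal whenever the minimum age is at most $c_1\sqrt C$ and all ages are at most $c_1C$.

Let $m\le c_1C/2$ and $t_0=\lfloor c_1\sqrt C\rfloor$. Idling is then optimal for the first $t_0$ slots, both from $s^i_m$ and from $(1,\dots,1)$. Subtracting the two iterated Bellman equations gives
$$
\Gamma_i(m)=m\sum_j\mathbb E[T_{ij}\wedge t_0]+\mathbb E[V(s(t_0))-F(t_0+1)].
$$
The last bracket vanishes if $\max_jT_{ij}\le t_0$, and otherwise lies in $[0,KC]$ by (13). Hence
$$
\Gamma_i(m)=H_im+O(\delta)\qquad\text{for }m\le c_1C/2. \tag{14}
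$$

*Step 3: the choice of receiver.* Let $M=\lfloor c_2C\rfloor$, where $c_2\le c_1/2$ is a small constant. Since $M>\rho/N$, we have $\Lambda(M)>0$, and so $\Phi(M)\ge C$. Concavity gives $\Phi(m)\ge m/c_2$ for $m\le M$.

Recall that $0\le\Gamma_i(m)\le Km$. If $c_2$ is small enough, then for $1\le m\le M$ only receivers with $p_i=p$ attain the maximum in (11). By (14), they must also have $H_i=H$. This gives (b), once (a) is proved.

*Step 4: reduction to (6).* Put $\Gamma(m)=\Phi(m)-(\Lambda(m)+C)/p$ and $g(m)=\Gamma(m+1)-\Gamma(m)$. By (12), $\Lambda$ and $g$ satisfy (6).

By (11), $0\le\Gamma(m)\le Km$ for all $m$, so $g$ grows at most linearly. By Step 3 and (14), $g(m)=H+O(\delta)$ for $m<M$. It follows that $\bar g(n)$ and $\langle g\rangle_n$ equal $H+O(\delta)$, and $S(n)=O(\delta)$, for $n\le M/2$.

Let $m_0=\lfloor\rho/N\rfloor$. Since $\Lambda(m)>0$ for $m>m_0$, iterating (6) gives $\Lambda(m)=N(m+1/p)-\rho+\bar g(m)$ for $m\ge m_0$. Thus $\Lambda(m_0+1)>\Lambda(m_0)$. For $m<m_0$, we have $N+g(m+1)-g(m)>0$, so backward induction in (6) shows that $\Lambda$ is increasing on $\{0,\dots,m_0+1\}$.

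Therefore $\Lambda$ changes sign once, at some $m^*\le m_0+1=O(\sqrt C)$, and Lemma 3 applies. Its part (b), used at $m^*$ and at $n^*=O(\sqrt C)$, proves (c). Its part (c) gives
$$
w(m^*-1)-\delta\le C\le w(m^*)+\delta .
$$
The increments of $w$ are at least $2$, so (a) follows. ∎

At high cost, then, the best direct link essentially fixes the activation age. The gossip topology adds the constant $H$ to the cost and breaks ties between equally reliable direct links.

## V. Conclusion

For two symmetric receivers with unbounded ages, the optimal transmit-or-idle decision compares a multiple of the age difference with an increasing index of the minimum age, whichever link is more reliable. The boundary is nearly linear when gossip is the stronger link, and parabolic to leading order when it is the weaker one. The monotone structure persists with capped ages when $q\ge p$. For general networks with unbounded ages and large transmission cost, we located the activation age on the diagonal within one slot and found the optimal cost up to an exponentially small error. We have not determined the full off-diagonal policy in general networks, their structure at small cost, or the structure with capped ages when $q<p$.
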